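# Linear relaxations versus Lagrangian duality for 0–1 programs with a fixed number of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a 0–1 linear program with $n$ variables and $m$ equations. Dualizing the Boolean constraints while keeping the equations gives a semidefinite bound, studied by Lemaréchal and Oustry. We ask how large a linear relaxation, possibly with auxiliary variables, must be to reach this bound for every objective function. We show that $4n^{m+1}$ inequalities always suffice, and that the exponent is optimal up to a factor $m^{o(1)}$. Namely, for every large fixed $m$ and for $n$ large enough in terms of $m$, we construct a system with integer coefficients of at most $n$ bits for which any such linear or second-order cone relaxation has size at least $n^{m^{1-o(1)}}$. The lower bound uses only objectives for which the semidefinite bound is exact.

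**Key-words:** 0–1 programming, Lagrangian duality, SDP relaxation, extended formulations, lift-and-project, lower bounds

## 1 Introduction

Consider the problem

$$\min b^\top x,\qquad Ax=a,\qquad x\in\{0,1\}^n, \tag{1}$$

where $A$ has $m$ rows, $1\le m\le n$. Lemaréchal and Oustry [13, §5] compare several of its Lagrangian duals. Dualizing the equations gives the usual LP bound. Dualizing the constraints $x_i^2=x_i$ instead, which they call *dualization B*, gives a semidefinite bound (see also [16]). They prove that B is at least as good, give conditions under which it is strictly better, and suggest that its advantage grows with the number of equations.

We measure this advantage by the size that a linear relaxation needs in order to do as well as B for all objectives. There are two results.

(i) B is dominated by $m$ rounds of lift-and-project, hence by a linear relaxation with at most $4n^{m+1}$ inequalities. For every $m$, one round fewer can be insufficient (§3).

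(ii) For every large fixed $m$ and all $n\ge n_0(m)$, there is a system for which every linear or second-order cone relaxation dominating B has size at least

$$n^{\,m\,2^{-c\sqrt{\log m}}},$$

where $c$ is an absolute constant. The data are integers of at most $n$ bits, and B has no duality gap on the objectives used (Theorem 5.4).

Point (i) is elementary, and point (ii) is the main result. In particular, no size bound of the form $f(m)\,n^{O(1)}$ is possible. By contrast, $n$ matrix inequalities of order $m+2$ always suffice.

Unconditional separations between linear and semidefinite relaxations begin with Braun, Fiorini, Pokutta and Steurer [5]; for max-cut they are due to [6] and [11]. When these examples are written in the form (1), the number of equations grows with $n$. Merging the equations into one, with large weights, does not help: it preserves the 0–1 solutions, but by (i) the resulting B-bound is matched with $4n^2$ inequalities. Exponential lower bounds are known for knapsack polytopes [15], but they concern the integer hull and apply to semidefinite formulations too. Fawzi [7] shows that the $3\times3$ semidefinite cone has no exact second-order cone representation, whereas our relaxations may be strictly tighter than B. Finally, Hu [10] uses the rank of $A$ to bound a different quantity, the singularity degree of the same SDP. We know of no earlier lower bound in this comparison whose exponent grows with $m$.

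Section 2 collects the tools and §3 proves (i). In §4 we build a sparse system on which B proves an inequality that cannot be verified locally. In §5 we hide this system among many copies of its variables, placed at different numerical scales. This makes it hard for all small relaxations without adding a single equation.

## 2 Recalls on duality and relaxations

We write $[q]=\{1,\dots,q\}$, and logarithms are in base 2. The null space of $A$ is $\mathcal N(A)$, and $D(v)$ is the diagonal matrix with diagonal $v$. The feasible set of (1) is $X$ and its optimal value is $\operatorname{opt}(b)$.

### 2.1 Dualization B

The dual function and the dual value are

$$\theta(b,v):=\inf_{x\in\mathbb R^n,\ Ax=a}\Big[b^\top x+\sum_{i=1}^n v_i(x_i^2-x_i)\Big],\qquad \operatorname{val}_{\rm B}(b):=\sup_{v\in\mathbb R^n}\theta(b,v). \tag{2}$$

Weak duality gives $\operatorname{val}_{\rm B}(b)\le\operatorname{opt}(b)$. Our objectives will be Hamming distances to a feasible point, with weights of both signs.

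**Lemma 2.1** *Let $\bar x\in X$, let $D(v)\succeq0$ on $\mathcal N(A)$, and set $b_i:=v_i(1-2\bar x_i)$. Then $\operatorname{val}_{\rm B}(b)=\operatorname{opt}(b)=b^\top\bar x$, and*

$$b^\top(x-\bar x)=\sum_i v_i\,|x_i-\bar x_i|\qquad\text{for all }x\in\{0,1\}^n .$$

*Proof.* The bracket in (2) equals $b^\top\bar x+(x-\bar x)^\top D(v)(x-\bar x)$. Hence $\theta(b,v)=b^\top\bar x$. Evaluating the same identity at a 0–1 point gives the last formula. □

We also need Debreu's lemma.

**Lemma 2.2** ([13, Lemma 3.10]) *If a symmetric matrix $H$ is positive definite on $\mathcal N(A)$, then $H+\pi A^\top A\succ0$ for all large $\pi$.*

### 2.2 Relaxations and nonnegative functions

A *relaxation of order $p$ and size $r$* is a set $K\supset X$ of the form

$$K=\{x:\ \exists y,\ (x,y)\in W,\ M_1(x,y)\succeq0,\dots,M_r(x,y)\succeq0\}.$$

Here $W$ is an affine subspace, and the $M_j$ are affine maps with values in the symmetric matrices of order at most $p$. Auxiliary variables and equations are free of charge, and all coefficients may depend on $(A,a)$ in any way.

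Order 1 is linear programming. Order 2 includes order 1 and covers second-order cone programming, since a Lorentz cone of dimension $k$ can be described with at most $k$ blocks of order 2. We say that $K$ *dominates* B if $\inf_K b^\top x\ge\operatorname{val}_{\rm B}(b)$ for every $b$.

The next lemma combines the factorization argument of [19], [9] with a theorem of Ben-Tal and Nemirovski [4]. That theorem provides, for $0<\varepsilon\le\frac12$, a projection $\mathcal P$ of a polyhedron with $O(\log(1/\varepsilon))$ inequalities such that, among symmetric $2\times2$ matrices,

$$\{Y\succeq0\}\ \subset\ \mathcal P\ \subset\ \{Y:\ Y+\varepsilon(\operatorname{tr}Y)I\succeq0\}. \tag{3}$$

**Lemma 2.3** *Let $X\ne\emptyset$, and let $K$ be a relaxation of order 2 and size $r$. There are $O((r+1)n)$ functions $\alpha_j:X\to[0,1]$, each with maximum 1, with the following property. If an affine function $F$ is nonnegative on $K$ and at most $2^n$ on $X$, then some nonnegative combination $\tilde F$ of the $\alpha_j$ satisfies $F\le\tilde F\le F+1$ on $X$.*

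*Proof.* Choose a feasible lift $(x,y(x))$ of each $x\in X$, and replace $W$ by the affine hull of these lifts. The kernel of $M_j$ at their barycenter lies in the kernel of $M_j$ at each lift, hence at each point of $W$. After a congruence and the deletion of zero rows and columns, we may therefore assume that each $M_j$ is an identity matrix at the barycenter.

Slater's condition now holds, so SDP duality gives

$$F=F_0+\sum_j\langle M_j,Z_j\rangle\ \text{ on }W,\qquad F_0\ge0,\quad Z_j\succeq0 .$$

Evaluation at the barycenter shows that $\sum_j\operatorname{tr}Z_j\le2^n$. At each lift we also have $\operatorname{tr}M_j\le2|X|\le2^{n+1}$.

Take $\varepsilon=2^{-2n-1}$ in (3). For each block of order 2, the function $Y\mapsto\langle Y,Z_j\rangle+\varepsilon\operatorname{tr}Y\operatorname{tr}Z_j$ is nonnegative on $\mathcal P$. By Farkas' lemma, it is a nonnegative combination of 1 and of the $O(n)$ slacks describing $\mathcal P$. Fixing a preimage of each matrix $M_j(x,y(x))\in\mathcal P$ turns these slacks into nonnegative functions on $X$, independent of $F$.

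Take all these functions, the blocks of order 1 and the constant 1; discard those that vanish and normalize the others. The added terms $\varepsilon\operatorname{tr}M_j\operatorname{tr}Z_j$ sum to at most 1. □

## 3 Relaxations dominating B

### 3.1 Lift-and-project

Let $P:=\{x\in[0,1]^n:Ax=a\}$. Following Balas, Ceria and Cornuéjols [2], set

$$P_I:=\operatorname{conv}\{x\in P:\ x_i\in\{0,1\}\text{ for }i\in I\},\qquad P^{(j)}:=\bigcap_{|I|=j}P_I .$$

By "$j$ rounds of lift-and-project" we always mean the set $P^{(j)}$. It is shown in [13, Lemma 5.6] that B gains over $P$ only through negative multipliers. It remains to count them.

**Theorem 3.1** *The set $P^{(m)}$ is a linear relaxation of size at most $4n^{m+1}$, and it dominates B.*

*Proof.* To describe $P_I$, introduce $(x^\epsilon,\lambda^\epsilon)\in\mathbb R^n\times\mathbb R$ for each $\epsilon\in\{0,1\}^I$, subject to

$$Ax^\epsilon=\lambda^\epsilon a,\quad x^\epsilon_I=\lambda^\epsilon\epsilon,\quad 0\le x^\epsilon_i\le\lambda^\epsilon\ \ (i\in[n]),\quad \sum_\epsilon\lambda^\epsilon=1,\quad \sum_\epsilon x^\epsilon=x .$$

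Altogether there are $2n\,2^m\binom nm\le4n^{m+1}$ inequalities.

For domination, we may assume $P\ne\emptyset$. If $\theta(b,v)>-\infty$, then $D(v)\succeq0$ on $\mathcal N(A)$. The columns of $A$ with $v_i<0$ are then linearly independent, so their indices lie in a set $I$ of size $m$. If $x\in P$ is integral on $I$, each term $v_i(x_i^2-x_i)$ is nonpositive, and thus $b^\top x\ge\theta(b,v)$. This inequality extends to $P_I\supset P^{(m)}$. □

**Remark 3.2** *If $m$ inequalities $Ax\le a$ are kept in place of the equations, $m-1$ rounds suffice. Indeed, any $m$ columns support a nonzero $y$ with $Ay\le0$, so at most $m-1$ multipliers can be negative. For $m=1$ this recovers the collapse of B on the knapsack problem [13, Theorem 5.14].* □

### 3.2 First example: all the rounds are needed

**Proposition 3.3** *For every $m\ge1$, there is a system with $m$ equations and $2m$ variables such that $\operatorname{val}_{\rm B}(0)=+\infty$ and $P^{(m-1)}\ne\emptyset$.*

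*Proof.* After the change of variables $x_i\mapsto2x_i-1$, we work with $s,z\in\{-1,1\}^m$. Let $\Omega$ be skew-symmetric with off-diagonal entries $\pm1$, and take the equations $z=\Omega(s-z)$. Their real solutions are

$$z=\Omega y,\qquad s=y+\Omega y,\qquad y\in\mathbb R^m .$$

They satisfy $\|s\|^2=\|y\|^2+\|z\|^2\ge(1+m^{-2})\|z\|^2$, that is,

$$\sum_i(s_i^2-1)-(1+m^{-2})\sum_i(z_i^2-1)\ge1/m .$$

Scaling these multipliers sends the dual function to $+\infty$.

On the other hand, $y=\pm e_i$ gives two opposite solutions whose coordinates are all $\pm1$, except $z_i=0$. Any set of $m-1$ variables misses some $z_i$. Hence the center of the cube lies in $P^{(m-1)}$. □

### 3.3 Small semidefinite blocks

For comparison, here is a standard consequence of chordal decomposition [8].

**Proposition 3.4** *Some relaxation of order $m+2$ and size $n$ dominates B.*

*Proof.* Let $A_i$ be the columns of $A$, and write $Ax=a$ as $y_0=0$, $y_i=y_{i-1}+A_ix_i$, $y_n=a$. Introduce a matrix $M_i\succeq0$ standing for the pairwise products of the entries of $(1,y_{i-1},x_i)$, with the following linear conditions:

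- its corner entry is 1, and its entries for $x_i$ and $x_i^2$ both equal $x_i$;
- the products of the entries of $(1,y_i)$, computed from $M_i$ by the recursion, agree with those in $M_{i+1}$;
- for $i=0$ and $i=n$, these products are those of $(1,0)$ and $(1,a)$.

Every $x\in X$ has such a lift. Conversely, given any solution, each $M_i$ is the moment matrix of a Gaussian vector $(y_{i-1},\xi_i)$. Consecutive vectors give the same law to $y_i$, so they can be coupled into a Markov chain. Then $A\xi=a$ almost surely, and $\mathbb E\xi_i=\mathbb E\xi_i^2=x_i$. Taking the expectation of the bracket in (2) gives $b^\top x\ge\theta(b,v)$. □

## 4 Second example: a square that is locally invisible

The lower bound starts from an object whose size does not depend on $n$.

**Definition 4.1** A *local system with parameters $(m,\Delta,d)$* consists of a bipartite graph with node set $V=V_1\cup V_2$ and degrees at most $\Delta$, where $\Delta\ge1$; an integer matrix $A_0$ with $m$ rows and the same number $w$ of columns for each node; and an integer vector $v$. We require that:

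(a) each row $\rho$ vanishes outside the columns of a set $V_\rho$, made of one node or of two adjacent nodes;

(b) $D(v)\succeq0$ on $\mathcal N(A_0)$;

(c) the system $A_0z=0$ has a 0–1 solution $z^*$ with $v^\top z^*>0$ and, for each $U\subset V$ with $|U|<d$, a 0–1 solution $z^U$ with $v^\top z^U=0$ that agrees with $z^*$ on the nodes of $U$.

By (b), dualization B proves the inequality $v^\top z\ge0$. By (c), the point $z^*$ has positive slack, but looks like a tight point on any set of fewer than $d$ nodes. We want $d$ almost as large as $m$, and $\Delta$ small.

The construction borrows three ideas: polynomial secret sharing [18] with its multiplication rule [3]; the intersection property of recursive majorities [12]; and concatenation followed by sparsification of the checks. The last is used for quantum codes in [1], where a loss of the same form $2^{O(\sqrt{\log m})}$ appears.

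### 4.1 One level

Fix $h\ge1$, and set $q:=2h+1$, $\lambda_s:=(-1)^{s-1}\binom qs$ for $s\in[q]$, and

$$C:=\Big\{c\in\mathbb R^q:\ \sum_{s=1}^q s^jc_s=0\ \text{ for }j\in[h]\Big\}.$$

**Lemma 4.2** *(i) Every $c\in C$ satisfies $\sum_s c_s^2/\lambda_s=(\sum_sc_s)^2$.*

*(ii) For each $S\subset[q]$ with $|S|\le h$, some $c^S\in C$ vanishes on $S$, has sum 1, and is such that $q!\,c^S$ has integer entries of absolute value at most $q^{3q}$.*

*Proof.* A polynomial $\chi$ of degree at most $2h$ has zero $q$-th finite difference, which means that $\chi(0)=\sum_s\lambda_s\chi(s)$.

Now let $\deg\chi\le h$ and $c_s=\lambda_s\chi(s)$. Applying the formula to $s^j\chi(s)$ shows that $c\in C$. These vectors fill $C$, because $\dim C=h+1$. Applying the formula to $\chi$ and to $\chi^2$ gives (i). For (ii), take $\chi(s)=\prod_{s'\in S}(1-s/s')$. Then $q!\,c_s$ is an integer, bounded in absolute value by $q!\,2^qq^h\le q^{3q}$. □

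### 4.2 Several levels

Fix $\ell\ge1$. The Hamming graph has the words $u\in[q]^\ell$ as vertices. Two words are joined by an edge *of direction $i$* if they differ exactly in their $i$-th letter. Orient the edges arbitrarily. Our bipartite graph is the incidence graph: $V_1$ is the set of vertices and $V_2$ the set of edges. Its degrees are at most $2h\ell$.

Each vertex $u$ carries a real variable $y_u$. For each $i\in[\ell]$ and $j\in[h]$, each edge $e$ of direction at least $i$ carries a flow variable $f^{ij}_e$, and each endpoint $u$ of $e$ carries a copy $f^{ij}_{e,u}$. The equations are

$$f^{ij}_{e,u}=f^{ij}_e,\qquad\quad \sum_{e}\pm f^{ij}_{e,u}=(u_i)^j\,y_u . \tag{4}$$

The sum runs over the edges at $u$ of direction at least $i$, with sign $+$ for outgoing edges and $-$ for incoming ones.

**Lemma 4.3** *(i) Every real solution of (4) satisfies*

$$\sum_u\frac{y_u^2}{\lambda_{u_1}\cdots\lambda_{u_\ell}}=\Big(\sum_uy_u\Big)^2. \tag{5}$$

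*(ii) For each set $U$ of fewer than $(h+1)^\ell$ nodes, (4) has an integer solution $\zeta^U$ that vanishes on the nodes of $U$, satisfies $\sum_uy_u=(q!)^\ell$, and has entries of absolute value at most $q^{5q\ell}$.*

*Proof.* [(i)] For a word $\nu$ of length at most $\ell$, let $Y_\nu$ be the sum of the $y_u$ over the vertices with prefix $\nu$. Let $\nu$ have length $i-1<\ell$. No edge of direction at least $i$ leaves this set of vertices, so summing the flow equations over it gives $\sum_ss^jY_{\nu s}=0$ for $j\in[h]$. By Lemma 4.2, $Y_\nu^2=\sum_sY_{\nu s}^2/\lambda_s$. Iterating from the empty word gives (5).

[(ii)] Mark the vertices in $U$ and one endpoint of each edge in $U$. Call a vertex *good* if it is unmarked. Call a shorter word $\nu$ good if at least $h+1$ of its children $\nu s$ are good. A bad word of length less than $\ell$ has at least $h+1$ bad children. Since fewer than $(h+1)^\ell$ vertices are marked, the empty word is good.

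Set $Y_\emptyset:=(q!)^\ell$ and proceed downwards. If $\nu$ is good and $S$ indexes its bad children, set $Y_{\nu s}:=Y_\nu c^S_s$. If $\nu$ is bad, then $Y_\nu=0$ already, and we set $Y_{\nu s}:=0$. In both cases, $(Y_{\nu s})_s$ lies in $C$ and has sum $Y_\nu$. The numbers $y_u:=Y_u$ are integers with $|y_u|\le q^{3q\ell}$. Moreover, $y_u\neq0$ only if all prefixes of $u$, including $u$ itself, are good.

To construct the flows, set $Q_u:=\{u\}$ for a good vertex. For a shorter good word $\nu$, let $Q_\nu$ be the union of the $Q_{\nu s}$ over its good children. Two subsets of $[q]$ of size $h+1$ always meet. Hence, for any two good words $\nu,\nu'$ of the same length, we can choose letter by letter a common suffix $\omega$ with $\nu\omega\in Q_\nu$ and $\nu'\omega\in Q_{\nu'}$. It follows that the sets of any two good siblings are joined by an edge. By induction, each $Q_\nu$ is connected.

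Now fix $i$, $j$ and a word $\nu$ of length $i-1$. On the vertices with prefix $\nu$, the demands $(u_i)^jy_u$ sum to zero. They all vanish if $\nu$ is bad, and are supported on $Q_\nu$ otherwise. In the latter case, route them along a spanning tree of $Q_\nu$. The resulting flow is integral, avoids all marked vertices, and is bounded by $q^\ell q^hq^{3q\ell}\le q^{5q\ell}$. □

### 4.3 Passing to 0–1 variables

An integer in $[-2^\gamma,2^\gamma)$ has a unique *code*

$$z_0+2z_1+\dots+2^{\gamma-1}z_{\gamma-1}-2^\gamma z_\gamma,\qquad z_i\in\{0,1\}. \tag{6}$$

**Proposition 4.4** *For all $h,\ell\ge1$ and $q=2h+1$, there is a local system with parameters*

$$m=50\,\ell^2q^{\ell+4},\qquad\Delta=2h\ell,\qquad d=(h+1)^\ell .$$

*Proof.* Take $\gamma:=5q^2\ell$, so that $2q^{5q\ell}<2^\gamma$. Replace each variable in (4) by an expression (6), whose bits belong to the same node.

For each pair $z,z'$ of distinct bits of the same $y_u$, add at $u$ three variables $z_\wedge,z_\vee,z_\oplus$ and two equations

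$$z_\wedge+z_\vee=z+z',\qquad z_\oplus=z_\vee-z_\wedge .$$

For 0–1 values of $z$ and $z'$, these equations are solved by their AND, OR and XOR. For arbitrary real values, the parallelogram law gives

$$2zz'=2z_\wedge^2+2z_\vee^2-z_\oplus^2-z^2-z'^2 .$$

Let $A_0z=0$ be the whole system; it satisfies (a). On $\mathcal N(A_0)$, the last identity turns the left-hand side of (5) into a diagonal form with rational coefficients. Clearing denominators, we obtain an integer vector $v$ such that $z^\top D(v)z$ is a fixed positive multiple of $(\sum_uy_u)^2$ on $\mathcal N(A_0)$. This is (b).

Let $z^*$ encode $\zeta^\emptyset$, and let $z^U$ encode $\zeta^\emptyset-\zeta^U$. The encoding acts node by node, so these two points agree on $U$. Their values of $\sum_uy_u$ are $(q!)^\ell$ and $0$. Since $v^\top z=z^\top D(v)z$ for 0–1 vectors, (c) follows.

Each of the $q^\ell$ vertices accounts for at most $\gamma(\gamma+1)+h\ell+2h^2\ell^2\le2\gamma^2$ equations. Finally, add zero rows to reach $m=2\gamma^2q^\ell$, and add zero columns, with zero entries in $v$, $z^*$ and $z^U$, so that all nodes have equally many variables. □

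## 5 The scaling procedure

Fix a local system with parameters $(m,\Delta,d)$, with $k$ nodes and $N=kw$ variables. Multiplying $v$ by a positive integer, we may assume that

$$\mu:=v^\top z^*\ \ge\ 2^{k+1}(N+2). \tag{7}$$

Until the end of the proof of Theorem 5.3, $n$ is large, and implied constants may depend on the local system. Set

$$\kappa:=(\Delta+1)^2,\qquad L:=\lfloor n^{1/\kappa}\rfloor,\qquad E:=2L^{\Delta+2},\qquad R:=n^3 .$$

As in [6], [11], we turn a local obstruction into a size bound by embedding the small instance in many ways. Here, however, all the embeddings must share the same $m$ equations. We achieve this by giving the copies of a variable different orders of magnitude. An objective will select one copy, fix the larger ones and almost ignore a chain of smaller ones. This is the pattern of the augmented index problem in communication complexity [14].

### 5.1 The equations

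Give each node $g$ a range $L_g$ and a weight $\omega_g$:

$$(L_g,\omega_g):=(L^{\Delta+1},L)\ \text{ if }g\in V_1,\qquad (L_g,\omega_g):=(L,1)\ \text{ if }g\in V_2 .$$

Let $\Gamma(g)$ consist of $g$ and its neighbours. A *cell* is a pair $(g,\tau)$ with $\tau\in\prod_{g'\in\Gamma(g)}[L_{g'}]$. An *array* $\xi$ assigns a vector $\xi_{g,\tau}\in\{0,1\}^w$ to each cell. There are $O(L^{\Delta^2+\Delta+1})=o(n)$ cells.

If $g\in V_\rho$, then $V_\rho\subset\Gamma(g)$. We can therefore define the *depth* of the cell $(g,\tau)$ in row $\rho$ by

$$e_\rho(\tau):=\sum_{g'\in V_\rho}\omega_{g'}\tau_{g'}\ \in[E].$$

Let $A_{\rho g}$ be the part of row $\rho$ of $A_0$ that belongs to $g$, and collect the contributions of equal depth:

$$\sigma_{\rho,e}(\xi):=\sum_{g\in V_\rho}\ \sum_{\tau:\,e_\rho(\tau)=e}A_{\rho g}\,\xi_{g,\tau}.$$

For large $n$ we have $|\sigma_{\rho,e}(\xi)|<n$. Introduce integers $s_{\rho,e}$, coded as in (6) with $\gamma=\lceil\log n\rceil$. Our $m$ equations are

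$$\sum_{e=1}^{E}R^{E-e}\big(\sigma_{\rho,e}(\xi)-s_{\rho,e}\big)=0,\qquad\rho\in[m]. \tag{8}$$

Since $E\log n=o(n)$, there are $o(n)$ binary variables, and the coefficients have $o(n)$ bits. Add zero columns to reach exactly $n$ variables, and call the result $Ax=0$. Every array $\xi$ gives a point $x(\xi)\in X$: set $s_{\rho,e}=\sigma_{\rho,e}(\xi)$, and set the added variables to 0.

### 5.2 The objectives

A *pointer* is an element $t$ of $\prod_{g\in V}[L_g]$. It divides the cells into three classes.

- The *pivot* of $g$ is the cell $(g,t|_{\Gamma(g)})$.
- For $g\in V_1$, the cell $(g,\tau)$ is *light* if $\tau_g>t_g$. For $g\in V_2$, it is light if $\tau_g>t_g$ and $\tau$ agrees with $t$ on the neighbours of $g$.
- All other cells are *fixed*.

In row $\rho$, the pivots of the nodes of $V_\rho$ have the same depth $e_\rho(t)$. The light cells of these nodes are strictly deeper. This is clear for $g\in V_2$, and for $g\in V_1$ the depth increases by at least $L-(L-1)$.

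A *context* is a pointer $t$ together with an assignment of values to its fixed cells. An array is *compatible* with the context if it takes these values and if its pivots form a solution $z$ of $A_0z=0$.

**Lemma 5.1** *For large $n$, each context has an objective $b\in\mathbb Z^n$, with entries of $o(n)$ bits, such that $\operatorname{val}_{\rm B}(b)=\operatorname{opt}(b)$ and*

$$0\ \le\ b^\top x(\xi)-\operatorname{opt}(b)-n\,v^\top z\ \le\ n(N+1) \tag{9}$$

*for every compatible array $\xi$ with pivots $z$.*

*Proof.* Let $\bar\xi$ be the compatible array that is zero on the pivots and the light cells, and set $\bar x:=x(\bar\xi)$. Let $J$ index the variables of the light cells and the bits of the $s_{\rho,e}$ with $e>e_\rho(t)$. Let $H$ index all the remaining non-pivot variables.

Divide row $\rho$ of (8) by $R^{E-e_\rho(t)}$. The system becomes

$$A_0z+A_Jx_J+A_Hx_H=0,$$

where the entries of $A_J$ are at most $2n/R$ in absolute value, and those of $A_H$ at most $2nR^E$. Hence $\|A_J\|^2\le4mn^{-3}$ and $\|A_H\|^2\le4mn^3R^{2E}$.

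By (b) and Lemma 2.2, some $\pi>0$, depending only on the local system, satisfies $D(v)+I+\pi A_0^\top A_0\succeq0$. As soon as $n^2\ge8\pi m$, every real solution of (8) therefore satisfies

$$n\,z^\top(D(v)+I)z\ \ge\ -n\pi\|A_Jx_J+A_Hx_H\|^2\ \ge\ -\|x_J\|^2-R^{2E+2}\|x_H\|^2 .$$

So Lemma 2.1 applies to $\bar x$, with multipliers $n(v_i+1)$ on the pivot variables, $1$ on $J$, and $R^{2E+2}$ on $H$. Let $b$ be the objective it provides.

Now let $\xi$ be compatible. The light cells contribute nothing to $\sigma_{\rho,e}$ for $e\le e_\rho(t)$. The pivots contribute only at depth $e_\rho(t)$, where their total is $(A_0z)_\rho=0$. Thus $x(\xi)_H=\bar x_H$, and Lemma 2.1 gives

$$b^\top x(\xi)-\operatorname{opt}(b)=n\,v^\top z+n\|z\|_1+\|x(\xi)_J-\bar x_J\|_1 .$$

This implies (9). □

### 5.3 Averaging over the light cells

Give the arrays the uniform probability measure, and let $\|\cdot\|$ now denote the $L^2$ norm. For a pointer $t$, let $\mathcal E_t$ be the operator that averages a function over the light cells. The next lemma says that, after this averaging, a bounded function rarely constrains many pivots at once. Its proof takes a minimum over neighbouring arrays, in the spirit of the pruning used by Raz and McKenzie [17].

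**Lemma 5.2** *Let $\varphi$ be a function on arrays with values in $[0,1]$. There are functions $\varphi_{t,U}\ge0$, indexed by the pointers $t$ and the sets $U\subset V$, such that:*

*(i) $\mathcal E_t\varphi=\sum_U\varphi_{t,U}$;*

*(ii) $\varphi_{t,U}(\xi)\le\mathcal E_t\varphi(\xi')$ whenever $\xi$ and $\xi'$ differ only at pivots of nodes outside $U$;*

*(iii) for a uniformly random pointer, $\mathbb E_t\|\varphi_{t,U}\|^2\le(2^{w+2}/L)^{|U|}$.*

*Proof.* For $s\in[L_g]$, define *layer $s$* of the node $g$ as follows. If $g\in V_1$, it consists of all cells $(g,\tau)$ with $\tau_g=s$. If $g\in V_2$, it is the single cell $(g,\tau)$ with $\tau_g=s$ and $\tau=t$ on the neighbours of $g$. In both cases, a layer has at most $L_g/L$ cells. The pivot of $g$ lies in layer $t_g$, and the light cells of $g$ form the layers $s>t_g$.

For $0\le s\le L_g$, let $\mathcal E_{g,s}$ average over the layers of $g$ beyond $s$. For $\psi\ge0$, set

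$$P_g\psi(\xi):=\min_{\xi'}\mathcal E_{g,t_g}\psi(\xi'),\qquad Q_g\psi:=\mathcal E_{g,t_g}\psi-P_g\psi .$$

The minimum runs over $\xi$ itself and the arrays obtained from $\xi$ by changing one cell in layer $t_g$ of $g$. Both functions are nonnegative.

Order the nodes as $g_1,\dots,g_k$, with $V_1$ first, and define

$$\varphi_{t,U}:=O_k\cdots O_1\varphi,\qquad O_j:=\begin{cases}Q_{g_j}&\text{if }g_j\in U,\\ P_{g_j}&\text{otherwise.}\end{cases}$$

[(i)] We have $P_g\psi+Q_g\psi=\mathcal E_{g,t_g}\psi$, and the right-hand side is linear in $\psi$. By induction on $j$, summing over the first $j$ choices gives $\mathcal E_{g_j,t_{g_j}}\cdots\mathcal E_{g_1,t_{g_1}}\varphi$. For $j=k$, this is $\mathcal E_t\varphi$.

[(ii)] Let $\Theta_g$ be the operator that shifts the argument of a function, at the pivot of $g$, by the difference modulo 2 between $\xi$ and $\xi'$ at that cell. It is the identity if $g\in U$. For $g=g_j$ and every $\psi\ge0$, we have

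$$O_j\psi\le\Theta_g\,\mathcal E_{g,t_g}\psi .$$

The operators $\Theta_g$ and $\mathcal E_{g,t_g}$ preserve inequalities. They all commute, because they act on disjoint sets of cells. Hence $\varphi_{t,U}\le(\prod_g\Theta_g)\,\mathcal E_t\varphi$, and it remains to evaluate at $\xi$.

[(iii)] Let $g=g_j$ and $\psi=O_{j-1}\cdots O_1\varphi$. Both $\psi$ and the layers of $g$ depend on the pointer only through $t_{g_1},\dots,t_{g_{j-1}}$. This is why the minimum runs over a whole layer: the operators of the nodes in $V_1$ do not involve the coordinates of $t$ in $V_2$.

Fix these earlier coordinates. The martingale differences $\delta_s:=\mathcal E_{g,s}\psi-\mathcal E_{g,s-1}\psi$ are orthogonal, so $\sum_s\|\delta_s\|^2\le\|\psi\|^2$. Since $\mathcal E_{g,s-1}\psi$ does not depend on layer $s$, we have for $t_g=s$

$$Q_g\psi(\xi)=\max_{\xi'}\,[\delta_s(\xi)-\delta_s(\xi')].$$

Here $\xi'$ runs over at most $2^wL_g/L$ translates of $\xi$ modulo 2, and translations preserve the measure. Bounding the square of the maximum by the sum of the squares gives

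$$\|Q_g\psi\|^2\le4\cdot2^w\,\frac{L_g}{L}\,\|\delta_s\|^2 .$$

The average of this over $s\in[L_g]$ is at most $(2^{w+2}/L)\|\psi\|^2$. Also, $\|P_g\psi\|\le\|\mathcal E_{g,s}\psi\|\le\|\psi\|$. Applying these bounds for $j=k,\dots,1$ proves (iii). □

### 5.4 The lower bound

Let $\mathcal B$ be the set of objectives given by Lemma 5.1, over all contexts.

**Theorem 5.3** *Assume $d\ge6\kappa$ and let $n$ be large. Let $K$ be a relaxation of order 2 for the system (8), such that*

$$\inf_{x\in K}b^\top x\ \ge\ \operatorname{opt}(b)-1\qquad\text{for all }b\in\mathcal B. \tag{10}$$

*Then $K$ has size at least $n^{d/(2\kappa)-3}$.*

*Proof.* Let $r$ be the size of $K$, and take the functions $\alpha_j$ of Lemma 2.3. Let $\Phi$ be the indexed family of the functions

$$\xi\mapsto\min\{1,\,2^i\alpha_j(x(\xi))\},\qquad0\le i\le n .$$

It has $O((r+1)n^2)$ members and does not depend on any context.

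[Factorization] Fix a context, with objective $b$. By (10), Lemma 2.3 applies to $F(x):=b^\top x-\operatorname{opt}(b)+1$. Write $G:=\tilde F/(n\mu)=\sum_j\beta_j\alpha_j$ with $\beta_j\ge0$. By (7) and (9), a compatible array satisfies

$$\begin{aligned}1\le G(x(\xi))&\le2&&\text{if its pivots are }z^*,\\ 0\le G(x(\xi))&\le2^{-k-1}&&\text{if its pivots are some }z^U,\ |U|<d.\end{aligned}\tag{11}$$

[Truncation] Since $\alpha_j$ has maximum 1, we have $\beta_j\le\max_XG\le2^n$. Choose $i$ with $2^i\le\max\{1,\beta_j/2\}<2^{i+1}$. Wherever $G\le2$ we have $2^i\alpha_j\le1$, and so

$$\beta_j\alpha_j=(\beta_j2^{-i})\min\{1,2^i\alpha_j\},\qquad\beta_j2^{-i}\le4 .$$

Thus there are coefficients $c_\varphi\in[0,4]$, depending on the context, such that $G(x(\xi))=\sum_{\varphi\in\Phi}c_\varphi\varphi(\xi)$ for all the arrays in (11).

[Comparison] Let $\xi$ be compatible with pivots $z^*$, and let $\xi^U$ be obtained from it by replacing the pivots with $z^U$. By property (c) and Lemma 5.2 (i), (ii),

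$$\mathcal E_t\varphi(\xi)\ \le\ \sum_{|U|<d}\mathcal E_t\varphi(\xi^U)+\sum_{|U|\ge d}\varphi_{t,U}(\xi).$$

Multiply by $c_\varphi$ and sum over $\Phi$. All the averages $\mathcal E_t$ involve only arrays covered by (11), so

$$1\ \le\ 2^k\cdot2^{-k-1}+4\sum_{\varphi\in\Phi}\sum_{|U|\ge d}\varphi_{t,U}(\xi). \tag{12}$$

The coefficients $c_\varphi$ have disappeared. Hence (12) holds for every pointer $t$ and every array $\xi$ with pivots $z^*$.

[Expectation] Draw $t$ and $\xi$ uniformly and independently. The pivots equal $z^*$ with probability $2^{-N}$. By (12), the Cauchy–Schwarz inequality and Lemma 5.2 (iii), once $L\ge2^{w+2}$,

$$2^{-N-3}\ \le\ \sum_{\varphi\in\Phi}\sum_{|U|\ge d}\mathbb E\,\varphi_{t,U}(\xi)\ \le\ |\Phi|\,2^k\,(2^{w+2}/L)^{d/2}.$$

Therefore $(r+1)n^2=\Omega(L^{d/2})=\Omega(n^{d/(2\kappa)})$, which gives the claim for large $n$. □

It remains to insert the example of §4.

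**Theorem 5.4** *There are absolute constants $c$ and $m_0$ with the following property. For every $m\ge m_0$ and every $n\ge n_0(m)$, there exist a matrix $A\in\mathbb Z^{m\times n}$ and a finite set $\mathcal B\subset\mathbb Z^n$, with all entries less than $2^n$ in absolute value, such that for the system $Ax=0$:*

*(i) $\operatorname{val}_{\rm B}(b)=\operatorname{opt}(b)$ for every $b\in\mathcal B$;*

*(ii) every relaxation of order 1 or 2 whose bound is within 1 of $\operatorname{opt}(b)$ for all $b\in\mathcal B$ has size at least $n^{\,m\,2^{-c\sqrt{\log m}}}$.*

*In particular, this lower bound holds for every linear or second-order cone relaxation that dominates B.*

*Proof.* Take $h=2^\ell$ in Proposition 4.4. With absolute implied constants, the parameters satisfy

$$2^{\ell^2}\le m_\ell\le2^{\ell^2+O(\ell)},\qquad d\ge2^{\ell^2},\qquad\kappa=2^{O(\ell)} .$$

Choose the largest $\ell$ with $m_\ell\le m$, and add zero rows to reach $m$. Then $\ell\le\sqrt{\log m}$ and $m<m_{\ell+1}\le2^{\ell^2+O(\ell)}$. For large $m$, we have $d\ge6\kappa$ and

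$$\frac d{2\kappa}-3\ \ge\ 2^{\ell^2-O(\ell)}\ \ge\ m\,2^{-O(\sqrt{\log m})}.$$

Apply Lemma 5.1 and Theorem 5.3. □

## 6 Conclusions

In the worst case, the number of equations governs the advantage of dualization B over linear programming, in line with the suggestion of [13]. For fixed $m$, a linear relaxation of polynomial size can always replace the semidefinite one. The best possible degree of that polynomial lies between $m^{1-o(1)}$ and $m+1$, and the same holds for second-order cone relaxations. Plain lift-and-project is thus within a factor $m^{o(1)}$ of the best exponent, while blocks of order $m+2$ bring the size down to $n$.

We have not shown that the exponent is linear in $m$. By Theorem 5.3, it would be enough to find local systems with bounded $\Delta$ and $d=\Omega(m)$. The construction also relies on large coefficients, and it says nothing about data bounded by a polynomial in $n$. Finally, Lemma 2.3 uses a polyhedral approximation that is special to order 2, so the size needed with blocks of order between 3 and $m+1$ is left open.
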